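# Learning smooth probability functions from Bernoulli tests with a fixed update rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Smooth Beta Process learns a Lipschitz probability function at the minimax rate by shrinking its kernel as the number $t$ of tests grows. We determine what remains possible if the update rule never changes. We construct one signed kernel whose squared error is of order at most
$$\frac{1}{\log t\cdot\log\log t\cdot\log\log\log t\cdots},$$
where the product runs over all iterated logarithms exceeding 1. This improves on the rate $1/\log t$ of the Hilbert kernel. We prove that no fixed kernel, and no fixed log-concave update, has error of smaller order. Both facts come from an integral test that decides which regular rates are attainable. The results extend to contextual tests and to classification.

## 1 Introduction

A simple way to learn a probability function is to keep a Beta distribution at every point and let each test add kernel-weighted pseudo-counts to it. Goetschalckx et al. (2011) do this with a fixed kernel. As in Bayes' rule, the effect of a test then depends on that test alone, and the posterior at a point needs only two running sums.

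Rolland et al. (2019) observed that the error of this method saturates, and concluded that the kernel has to depend on $t$. Their Smooth Beta Process (SBP) has squared error $O(t^{-2/(d+2)})$. This rate is minimax (Stone, 1980), so we ask how far their other conclusion can be improved: what can be achieved without retuning?

For the bounded kernels they consider, saturation follows from the law of large numbers. Unbounded kernels behave differently. The Hilbert kernel $\|x-y\|^{-d}$ is consistent (Devroye et al., 1998), with squared error of order $1/\log t$ (Mitra and Sire, 2021). We show that this rate can be beaten, and we find the exact limit.

### 1.1 Basic model and the challenge

Let $\mathcal X=[0,1]^d$ carry the sup-norm $\|\cdot\|$. For $L>0$, let $\mathcal F_L$ be the set of $L$-Lipschitz functions $\pi:\mathcal X\to[0,1]$. The data $\mathcal S=(Z_1,\dots,Z_t)$ are i.i.d. In the *static* setting, $Z_i=(x_i,s_i)$, where $x_i$ is uniform on $\mathcal X$ and $s_i\sim\mathrm{Bernoulli}(\pi(x_i))$.

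A rule returns a posterior variable $\tilde\pi(x|\mathcal S)$. Its risk is
$$R_t(x)=\sup_{\pi\in\mathcal F_L}\mathbb E_{\mathcal S}\,\mathbb E\big(\tilde\pi(x|\mathcal S)-\pi(x)\big)^2 .$$

Define $\Lambda(t)=1$ on $[1,e]$, and $\Lambda(t)=\log t\cdot\Lambda(\log t)$ for $t>e$. This is the product in the abstract. Logarithms are natural.

**Dynamic setting.** Here $Z_i=(x_i,s_i,A_i,B_i)$, and the success probability is $A_i\pi(x_i)+B_i$, with $B_i$ and $A_i+B_i$ in $[0,1]$. We take the contexts $(A_i,B_i)$ to be i.i.d. and independent of the $x_i$. Their law does not depend on $\pi$ and satisfies $\omega:=\mathbb EA_i^2>0$. The static setting is the case $A_i=1$, $B_i=0$.

### 1.2 Our contributions

1. We prove a non-asymptotic, dimension-free lower bound for every rule whose decision thresholds one fixed running sum (Theorem 1).
2. We give an integral test for the attainable rates, and construct a kernel for every regular rate that passes it (Theorem 2). The optimal order is $1/\Lambda(t)$ (Corollary 1).
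3. We extend both results to contextual tests (Theorem 3) and to the excess Bayes risk (Theorem 4).

**Roadmap.** Section 2 discusses earlier work. Sections 3 and 4 state the static and dynamic results. Appendix A contains the proofs, and Appendix B treats classification.

## 2 Related Work

**Correlated Beta processes.** Zhao et al. (2025) review kernel-weighted Beta updates and select the bandwidth by cross-validation. Recursive kernel methods (Wolverton and Wagner, 1969) avoid revisiting old data, but their kernel changes from one observation to the next.

**Kernels without a bandwidth.** The closest work concerns the Hilbert kernel. Mitra and Sire (2021) show that its point-wise squared error is asymptotic to $\sigma^2(x)/\log t$, where $\sigma^2$ is the noise variance. They bound its excess classification risk by $O((\log t)^{-1/2})$. Barzilai et al. (2025) show that $\|x-y\|^{-\beta}$ is inconsistent for $\beta\ne d$. Radhakrishnan et al. (2023) obtain singular kernel classifiers as limits of wide and deep networks. Belkin et al. (2019) reach minimax rates with singular kernels, but use a shrinking bandwidth. These works analyze particular families of kernels, whereas we optimize over all of them.

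**Random walks.** Our lower bound uses truncated means and the event that a sum contains one large term. These tools come from the study of walks with infinite mean (Erickson, 1973; Kesten and Maller, 1994). Summing sign probabilities with weights $1/t$ goes back to Spitzer (1956). Our construction uses the familiar weak approximation of a function by rapidly alternating pulses.

## 3 Inference for the static setting

### 3.1 Additive rules: a lower bound

A *centre* of a distribution is its mean or, if it has a unimodal density, one of its modes.

**Definition 1.** Fix $x$. A classifier is *additive* if
$$\tilde s_t=\mathbb 1\{S_t\ge c_t\},\qquad S_t=\sum_{i=1}^t\psi(Z_i),$$
for one measurable real function $\psi$ and deterministic thresholds $c_t$. A posterior rule is *additive at $x$* if, for some additive classifier, the posterior has a centre $\ge1/2$ when $\tilde s_t=1$ and a centre $\le 1/2$ when $\tilde s_t=0$.

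No sign, continuity or integrability condition is placed on $\psi$. There are two main examples.

* The Beta update with a fixed kernel $K\ge0$ and prior $\mathrm{Beta}(\alpha,\beta)$ is additive. Take $\psi=K(x,x_i)(2s_i-1)$ and $c_t=\beta-\alpha$. The same $\psi$ covers the Nadaraya–Watson estimate.
* Any posterior density proportional to $p_t(\theta)\prod_i\ell(\theta;Z_i)$ is additive if $p_t$ and $\ell(\cdot\,;z)$ are positive and log-concave on $(0,1)$. Take $\psi$ and $-c_t$ to be the right derivatives of $\log\ell$ and $\log p_t$ at $1/2$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all $d$, $L$ and $x$, every rule additive at $x$, and every $T\ge C\max(1,L^{-2})$,*
$$\sum_{T\le t\le\exp(T^3)}\frac{R_t(x)}{t}\ \ge\ c .$$

**Remark 1.** Some averaging over $t$ is necessary. The SBP kernel tuned for one sample size gives an additive rule, and it is minimax at that size.

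### 3.2 Retracting shared experience: the attainable rates

We now allow negative weights, and keep the posterior well defined by taking positive parts.

> **Algorithm 1: Signed Beta Process**
>
> **Input:** tests $\mathcal S$, a query point $x$, and a fixed kernel $K:[-1,1]^d\to\mathbb R$.
>
> 1. Accumulate $N_1=\sum_iK(x_i-x)s_i$ and $N_0=\sum_iK(x_i-x)(1-s_i)$.
> 2. Return $\tilde\pi(x|\mathcal S)\sim\mathrm{Beta}(1+N_1^+,\,1+N_0^+)$.

This rule is additive, with $S_t=N_1-N_0$ and $c_t=0$.

Call $r:[1,\infty)\to(0,1]$ a *regular rate* if it is nonincreasing, tends to $0$, and satisfies $r(t^2)\ge\kappa r(t)$ for some $\kappa\in(0,1/2]$ and all $t$.

**Theorem 2.** *For a regular rate $r$, the following are equivalent.*

(a) *For some $x$, some rule additive at $x$ has $R_t(x)=O(r(t))$.*

(b) *For some radial kernel depending only on $d$ and $r$, Algorithm 1 has $\sup_xR_t(x)=O(r(t))$.*

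(c) $\displaystyle\liminf_{T\to\infty}\int_T^{e^T}\frac{r(t)}{t}\,dt>0$.

For $r=1/\Lambda$, the integral in (c) equals 1 for every $T\geq1$.

**Corollary 1.** *Some fixed radial kernel gives $\sup_xR_t(x)=O(1/\Lambda(t))$. Every rule additive at $x$ satisfies $\limsup_t\Lambda(t)R_t(x)\ge c'$, for an absolute constant $c'>0$.*

**Remark 2.** The construction exploits the fact that very large weights on very small sets are rarely sampled. After $t$ tests, the kernel therefore acts like one of its truncations. We choose the larger weights to cancel the smaller ones on average and to replace them with a narrower bump. Each replacement adds a constant to $\sum_tR_t/t$, because a large weight is occasionally sampled too early. The bias of a bump installed at time $T$ stays tolerable until about time $e^{T}$, which explains the window in (c).

**Remark 3.** The base of the logarithm matters. Let $\Lambda_2$ be the same product in base 2, as in the universal prior of Rissanen (1983). Then $\sum_t1/(t\Lambda_2(t))<\infty$, so Theorem 1 rules out the rate $1/\Lambda_2$.

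## 4 Inference for the dynamic setting

Definition 1 applies unchanged, and $\psi$ may now use the contexts. For example, it covers the exact contextual likelihood of each test raised to a fixed power $K(x,x_i)\ge0$. For the upper bound, we replace the counts in Algorithm 1 by
$$N_1=\sum_iK(x_i-x)A_i(s_i-B_i),\qquad N_0=\sum_iK(x_i-x)A_i(A_i+B_i-s_i).\tag{1}$$

**Theorem 3.** *With the counts (1), Theorems 1 and 2 and Corollary 1 hold in the dynamic setting. The kernels and the lower-bound constants do not depend on the law of the contexts.*

**Remark 4.** We do not need the condition $A_i+B_i=1$ used in the guarantees of Rolland et al. We do assume i.i.d. contexts, and the upper-bound constant depends on $\omega$.

## 5 Conclusions

The optimal order for a Beta process with a fixed kernel is $1/\Lambda(t)$ in every dimension. Other log-concave updates and priors that depend on $t$ cannot improve it. Within this class of methods, retuning as in SBP is therefore necessary for any polynomial rate.

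**Discussion and future work.** Our kernel is an extremal example and is not meant for practice. It oscillates rapidly, and its gain over the Hilbert kernel is only asymptotic. We have not determined the best constant in Corollary 1.

## A Proofs

We work in the dynamic setting throughout, so the arguments also prove Theorem 3.

### A.1 Proof of the lower bound

Let $s^*=\mathbb 1\{\pi(x)\ge1/2\}$. For an additive classifier, put
$$e_t=\sup_{\pi\in\mathcal F_L}\big(\pi(x)-\tfrac12\big)^2\,P_\pi(\tilde s_t\ne s^*).$$

If $\theta$ is a centre of $\tilde\pi$, then $\mathbb E(\tilde\pi-p)^2\ge(\theta-p)^2/18$ for every $p$. For the mean, this follows from Jensen's inequality. For a mode $\theta=p+\delta$ with $\delta>0$, the interval $[p-\delta/3,p+\delta/3]$ has no more mass than $[p+\delta/3,\theta]$, so its mass is at most $1/2$. The case $\delta<0$ is symmetric. Hence $e_t\le18R_t(x)$, and Theorem 1 follows from the next statement.

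**Proposition 1.** *There are absolute constants $\eta,C>0$ such that every additive classifier satisfies $\sum_{T\le t\le\exp(T^3)}e_t/t>\eta$ whenever $T\ge C\max(1,L^{-2})$.*

We use the Berry–Esseen inequality in the following form (Korolev and Shevtsova, 2012). For $t$ i.i.d. centred variables with variance $v>0$ and third absolute moment $\beta_3$, the distribution function of the standardized sum is within $\beta_3/(2v^{3/2}\sqrt t)$ of the standard normal distribution function $\Phi$.

*Proof.* Suppose that the sum is at most $\eta$. We derive a contradiction when $\eta$ is small and $C$ is large. The symbols $C_1,C_2,C_3$ denote absolute constants.

Put $V=\frac12\exp(T^3)$ and $\bar e(u)=\min\{e_t:u\le t\le2u\}$. Since $\sum_{u\le t\le2u}1/t\ge1/4$ and $\bar e(u)\le e_{\lceil u\rceil}$,
$$\bar e(u)\le4\eta\ \text{ on }[T,V],\qquad\int_T^V\bar e(u)\frac{du}u\le2\eta.\tag{2}$$

Let $P$, $P_+$ and $P_-$ be the laws of a test when $\pi$ is constant and equal to $1/2$, $3/4$ and $1/4$, respectively. Under $P_\pm$, the classifier errs with probability at most $16e_t$. Let $P_y^1$ and $P_y^0$ be the laws of a test at $y$ when $\pi(y)=1$ and $\pi(y)=0$. Then
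$$P_\pi=\int_{\mathcal X}\big(\pi(y)P_y^1+(1-\pi(y))P_y^0\big)\,dy.$$
For a single test, this gives $P_\pi\le2P$ and $P_\pm\ge P/2$.

By shifting $\psi$ and adjusting $c_t$, we may assume that $0$ is a $P$-median of $\psi$. Choose $t\in[T,2T]$ with $e_t\le4\eta$. Under each of $P_\pm$, we have $S_t=0$ with probability at least $1-4TP(\psi\ne0)$. The decision at $S_t=0$ is wrong under one of these two laws. Thus
$$P(\psi\ne0)\ge1/(8T).\tag{3}$$

For $b>0$, let $\psi_b$ be $\psi$ clipped to $[-b,b]$, and define
$$D_b(y)=\int\psi_b\,d(P_y^1-P_y^0),\qquad m(b)=\int_{\mathcal X} D_b,\qquad \tau(b)=P(|\psi|>b),$$
$$q(b)=\frac{\mathbb E_P\psi_b^2}{b},\qquad M(b)=|m(b)|+q(b),\qquad n(b)=\frac{b}{2000M(b)} .$$
For $b<b'$, these definitions give
$$\mathbb E_\pi\psi_b-\mathbb E_{\pi'}\psi_b=\int(\pi-\pi')D_b,\qquad|D_b|\le2b,\qquad\|D_{b'}-D_b\|_1\le2\int_b^{b'}\tau.\tag{4}$$
Since $\tau(b)\le q(b)/b$, a union bound and Chebyshev's inequality give
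$$P_\pi\Big(\max_{i\le k}|\psi(Z_i)|>b\ \text{ or }\ |S_k-k\mathbb E_\pi\psi_b|>\delta\Big)\le\frac{2kq(b)}b\Big(1+\frac{b^2}{\delta^2}\Big).\tag{5}$$

The function $n$ is continuous. It tends to infinity as $b\to\infty$, because $M(b)\le3\mathbb E_P|\psi_b|=o(b)$. As $b\to0$, we have $q(b)/b\to P(\psi\ne0)$, so (3) gives $n(b)<T$ for small $b$. Let $b_0$ be the last point where $n=T$, and let $b_1$ be the first later point where $n=V$. Write $m_0=m(b_0)$ and $M_0=M(b_0)$.

**Step 1: large scores are rare.** Fix $b\in[b_0,b_1]$, and choose $t\in[n(b),2n(b)]$ with $e_t=\bar e(n(b))$. Let $a_\pm=\mathbb E_\pm\psi_b$. Since $tM(b)\le b/1000$,
$$t|a_+-a_-|\le b/2000,\qquad|a_\pm|\le\sqrt{2bq(b)}\le0.045\,b.$$
For $k\le t$ and $\delta=b/5$, the bound (5) is at most $0.052$. Both error probabilities are below $1/2$, so $ta_--b/5\le c_t\le ta_++b/5$. Therefore
$$(t-1)a_+-b/4\le c_t\le(t-1)a_-+b/4 .$$

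Consider the event that $\psi(Z_i)>b$, all other scores lie in $[-b,b]$, and their sum is within $b/5$ of $(t-1)a_-$. These events are disjoint for different $i$. Each forces $S_t>c_t$, and each has $P_-$-probability at least $0.45P(\psi>b)$. Hence $0.45\,tP(\psi>b)\le16e_t$. The symmetric argument under $P_+$ bounds $P(\psi<-b)$. Adding the two bounds,
$$\tau(b)\le\frac{72\,\bar e(n(b))}{n(b)}=C_1\,\bar e(n(b))\frac{M(b)}b .\tag{6}$$

**Step 2: $M_0\le101|m_0|$.** Suppose instead that $q>100|m_0|$, where $q=q(b_0)$. Then $u=100b_0/q$ lies in $[T,202000T]\subset[T,V]$. Choose $t\in[u,2u]$ with $e_t\le4\eta$, and let $S'_t=\sum_{i\le t}\psi_{b_0}(Z_i)$. By (6), $P_\pm(S_t\ne S_t')\le C_2\eta$.

A mean lies within one standard deviation of any median, so $\mathrm{Var}_P\psi_{b_0}\ge b_0q/2$. Since $P_\pm\ge P/2$, we get $\mathrm{Var}_\pm S_t'\ge tb_0q/4\ge25b_0^2$. The centred summands are bounded by $2b_0$, so the Berry–Esseen error is at most $1/5$.

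The two means of $S'_t$ differ by $t|m_0|/2\le b_0$. Hence either $c_t\ge\mathbb E_+S_t'-b_0$ or $c_t\le\mathbb E_-S_t'$. Under the corresponding law, $S'_t$ falls on the wrong side of $c_t$ with probability at least $\Phi(-1/5)-1/5>1/5$. Thus $64\eta\ge1/5-C_2\eta$, which is false for small $\eta$.

**Step 3: $D_b$ barely changes.** On $[b_0,b_1]$, the functions $m$ and $q$ are Lipschitz. Almost everywhere, $|m'|\le2\tau$ and $q'=2\tau-q/b$. By (2) and (6),
$$bM'/M\le4C_1\bar e(n(b))\le1/2,\qquad\text{so}\qquad bn'/n\ge1/2 .$$
Substituting $u=n(b)$ in (2) gives
$$\int_{b_0}^{b_1}\bar e(n(b))\frac{db}b\le4\eta.\tag{7}$$
Consequently $M(b)\le e^{16C_1\eta}M_0\le2M_0$. For small $\eta$, (6), (7) and Step 2 then give $\int_{b_0}^{b_1}\tau\le8C_1\eta M_0\le|m_0|/8$. By (4), every $b\in[b_0,b_1]$ satisfies
$$\|D_b-D_{b_0}\|_1\le|m_0|/4,\qquad|m(b)|\ge3|m_0|/4.\tag{8}$$

**Step 4: some $D_b$ has very small bias.** We have
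$$\int_{b_0}^{b_1}q(b)\frac{db}b=q(b_0)-q(b_1)+2\int_{b_0}^{b_1}\tau\le2M_0 .$$
Also, Step 2 and (8) give
$$\log\frac{b_1}{b_0}=\log\frac{VM(b_1)}{TM_0}\ge T^3-\log(404T)\ge\tfrac34T^3.$$
Put $\gamma=4T^{-3/2}\le 1/4$. By these two displays and (7), some $b\in[b_0,b_1]$ satisfies
$$q(b)/M_0+\bar e(n(b))\le\gamma^2/4 .$$

Fix this $b$, and choose $t\in[n(b),2n(b)]$ with $e_t\le\gamma^2/4$. If $|\pi(x)-1/2|=\gamma$, the classifier errs with probability at most $1/4$. Since $b/t\le4000M_0$, the bound (5) with $k=t$ and $\delta=100\gamma M_0t$ is at most $1/500+1/5$. So with positive probability the decision is correct and $S_t$ is within $\delta$ of $t\mathbb E_\pi\psi_b$. It follows that
$$\mathbb E_\pi\psi_b\ge c_t/t-100\gamma M_0\quad\text{if }\pi(x)=\tfrac12+\gamma,$$
$$\mathbb E_\pi\psi_b\le c_t/t+100\gamma M_0\quad\text{if }\pi(x)=\tfrac12-\gamma .$$

Let $g$ be $L$-Lipschitz, with $g(x)=0$ and $|g|\le1/4$. Compare each of $\frac12+\gamma\pm g$ with the constant $\frac12-\gamma$. By (4),
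$$\Big|\int gD_b\Big|\le2\gamma|m(b)|+200\gamma M_0\le204\gamma M_0.\tag{9}$$

**Step 5: $D_b$ is too spread out for (9).** Let $h=|m_0|/(16b_0)$. Since $b_0=2000TM_0$, Step 2 gives $1/(C_3T)\le h\le1/2$. The ball $Q\subset\mathcal X$ of radius $h$ around $x$ has volume at most $(2h)^d\le2h$. By (4) and (8),
$$\int_Q|D_b|\le4b_0h+|m_0|/4=|m_0|/2 .$$
Take $g(y)=L'\min(\|y-x\|,h)$, where $L'=\min(L,1/2)$. Then
$$\Big|\int gD_b\Big|\ge L'h\Big(|m(b)|-\int_Q|D_b|\Big)\ge\frac{L'h|m_0|}4\ge\frac{L'M_0}{404\,C_3T}.$$
Together with (9), this bounds $L'\sqrt T$ by an absolute constant. That is a contradiction when $C$ is large. ∎

### A.2 Necessity of the integral test

Let $r$ be regular. Put $\rho(v)=r(e^v)$, $\zeta=\log_2(1/\kappa)$, and
$$I_\lambda=\liminf_{u\to\infty}\int_{\lambda\log u}^u\rho(v)\,dv .$$
Condition (c) says that $I_1>0$. Iterating $\rho(2v)\ge\kappa\rho(v)$ gives
$$\rho(v)\le\kappa^{-1}(u/v)^\zeta\rho(u)\qquad(0<v\le u).\tag{10}$$

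**Lemma 1.** *If $I_\lambda>0$ for one $\lambda>0$, then $I_\lambda>0$ for all $\lambda>0$.*

*Proof.* The quantity $I_\lambda$ is nonincreasing in $\lambda$. Since $\rho\to0$,
$$\int_{2\lambda\log u}^u\rho\ \ge\ 2\kappa\int_{\lambda\log u}^{u/2}\rho\ =\ 2\kappa\int_{\lambda\log(u/2)}^{u/2}\rho-o(1).$$
Hence $I_{2\lambda}\ge2\kappa I_\lambda$. ∎

Assume (a). Theorem 1 and the monotonicity of $r(t)/t$ give $\liminf_T\int_T^{\exp(T^3)}r(t)\,dt/t>0$. This says that $I_{1/3}>0$, so (c) holds by Lemma 1. Clearly (b) implies (a). It remains to prove that (c) implies (b).

### A.3 Construction of the kernel

For $f\in L^1([-1,1]^d)$, define
$$\|f\|_*=\sup_{x\in\mathcal X,\ g\in\mathcal F_1}\Big|\int_{\mathcal X}f(y-x)g(y)\,dy\Big| .$$

**Lemma 2.** *Let $F$ be radial with $|F|\le\Gamma$, and let $\delta>0$. There is a radial $G$ with values in $\{0,\pm\Gamma\}$ such that $\|G\|_1=\|F\|_1$ and $\|G-F\|_*\le\delta$.*

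*Proof.* Split $[-1,1]^d$ into $n$ concentric shells of width $1/n$. In each shell, choose disjoint subshells of volumes $\Gamma^{-1}\int_{\rm shell}F^+$ and $\Gamma^{-1}\int_{\rm shell}F^-$. They fit because $|F|\le\Gamma$. Let $G^{(n)}$ equal $\Gamma$ on the first, $-\Gamma$ on the second, and $0$ elsewhere.

The function $G^{(n)}-F$ is radial, is bounded by $2\Gamma$, and has integral zero on each shell. Thus $\int(G^{(n)}-F)\phi\to0$ for continuous radial $\phi$, and by density for integrable radial $\phi$. Conditioning on $\|z\|$ extends this to all $\phi\in L^1$. By the uniform bound, the convergence is uniform on compact subsets of $L^1$.

The functions $(g\mathbb 1_{\mathcal X})(x+\cdot)$, with $x\in\mathcal X$ and $g\in\mathcal F_1$, form such a subset. This follows from Arzelà–Ascoli and the continuity of translation in $L^1$. So we may take $G=G^{(n)}$ for large $n$. ∎

Assume (c). From now on, $C$ denotes constants that may depend on $d$, $r$, $L$ and $\omega$.

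**Stages.** Let $\lambda=\zeta d$. By Lemma 1, we can choose $\epsilon>0$ and an integer $j_0\ge1$ such that $\rho(j_0)\le\epsilon$ and $\int_{\lambda\log u}^u\rho>5\epsilon$ for all $u\ge j_0$. In particular, $\sum_j\rho(j)=\infty$.

Given $j_k$, let $j_{k+1}$ be the least integer for which
$$\sigma_k:=\sum_{j_k<j\le j_{k+1}}\rho(j)\ge\epsilon.$$
The indices in this sum form *stage $k$*, and $\sigma_k\le2\epsilon$. For $k\ge1$, monotonicity gives $\int_{j_{k-1}}^{j_{k+1}}\rho\le5\epsilon$. Hence $j_{k-1}>\lambda\log j_{k+1}$, and (10) yields
$$e^{-j_{k-1}/d}\le j_{k+1}^{-\zeta}\le C\rho(j)\qquad\text{for all $j$ in stage }k.\tag{11}$$

**Layers.** Let $\nu_k$ be the uniform probability density on $\{\|z\|\le\frac12e^{-j_k/d}\}$. Its height is $e^{j_k}$. Start with $H_{j_0}=0$. At the beginning of stage $k$, put
$$F_k=4^k\nu_k-H_{j_k}.$$
For each $j$ in stage $k$, let $w_j=\rho(j)/\sigma_k$. Apply Lemma 2 to $w_jF_k$ with $\Gamma=4^ke^j$ and $\delta=e^{-j}$. Call the result $G_j$, and set $H_j=H_{j-1}+G_j$. The lemma applies because $w_j\le 1$ and
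$$|F_k|\le4^ke^{j_k}+4^{k-1}\sum_{i\le j_k}e^i\le4^ke^{j_k+1}.$$

The $w_j$ in a stage sum to 1, so $\|H_{j_{k+1}}\|_1\le2\|H_{j_k}\|_1+4^k$. By induction, $\|H_{j_k}\|_1\le4^k/2$, and so $\|F_k\|_1\le2\cdot4^k$. For $j$ in stage $k$, it follows that
$$\mathrm{vol}\{G_j\ne0\}\le C\rho(j)e^{-j},\qquad\|G_j\|_2^2\le C\,16^ke^j\rho(j).\tag{12}$$

These volumes are summable, so
$$K=\sum_{j>j_0}G_j$$
is a finite sum almost everywhere. Set $K=0$ on the exceptional null set. The kernel $K$ is radial and depends only on $d$ and $r$.

**Lemma 3.** *Let $j$ lie in a stage $k\ge1$, and let $x\in\mathcal X$. There is a number $\mu\ge2^{-d}4^{k-1}$ such that, for all $g\in\mathcal F_L$,*
$$\Big|\int_{\mathcal X}H_j(y-x)g(y)\,dy-\mu g(x)\Big|\le C\mu\rho(j),\qquad\|H_j\|_2^2\le C\mu^2e^j\rho(j).$$

*Proof.* Let $\xi=\sum_{j_k<i\le j}w_i\in[0,1]$. By construction,
$$H_{j_k}=4^{k-1}\nu_{k-1}+E,\qquad H_j=(1-\xi)H_{j_k}+\xi4^k\nu_k+E',$$
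where $\|E\|_*+\|E'\|_*\le\sum_{i>j_{k-1}}e^{-i}\le e^{-j_{k-1}}$. Therefore $\|H_j-U\|_*\le e^{-j_{k-1}}$ for the nonnegative function
$$U=(1-\xi)4^{k-1}\nu_{k-1}+\xi4^k\nu_k .$$

Put $\mu=\int_{\mathcal X}U(y-x)\,dy$. A ball around $x$ of radius at most $1/2$ has at least a fraction $2^{-d}$ of its volume in $\mathcal X$. This gives the lower bound on $\mu$.

The function $U$ is supported within distance $e^{-j_{k-1}/d}$ of the origin, and $g/\max(1,L)\in\mathcal F_1$. So the first quantity in the lemma is at most $\max(1,L)e^{-j_{k-1}}+\mu Le^{-j_{k-1}/d}$. By (11), this is at most $C\mu\rho(j)$.

For the second bound, use (10), (12) and $j/i\le1+j-i$:
$$\|H_j\|_2\le C4^k\sum_{1\le i\le j}\big(e^i\rho(i)\big)^{1/2}\le C4^k\big(e^j\rho(j)\big)^{1/2}\sum_{l\ge0}e^{-l/2}(1+l)^{\zeta/2}.$$
The last series converges, and $4^k\le C\mu$. ∎

### A.4 Proof of convergence

**Lemma 4.** *There are constants $C_0,C,t_0$ with the following property. Let $t\ge t_0$, $x\in\mathcal X$ and $C_0r(t)\le\gamma\le1$. Then there is a deterministic $W\ge t/C$ such that, for every $\pi\in\mathcal F_L$, with probability at least $1-Cr(t)/\gamma$,*
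$$|N_1-W\pi(x)|\le\gamma W/8\quad\text{and}\quad|N_0-W(1-\pi(x))|\le\gamma W/8.\tag{13}$$

*Proof.* Take $C_0\geq1$ and $j=\lfloor\log(\gamma t)\rfloor$. By (10), $r(t)\ge e/\sqrt t$ for large $t$, and then $j\ge\frac12\log t$. So for large $t$, the index $j$ lies in a stage $k\ge1$ and $\rho(j)\le r(t)/\kappa$. Take $\mu$ from Lemma 3, and put $W=t\omega\mu$.

By (12), the probability that $K(x_i-x)\ne H_j(x_i-x)$ for some $i\le t$ is at most
$$Ct\sum_{l>j}\rho(l)e^{-l}\le C\rho(j)/\gamma .$$
It therefore suffices to prove (13) with $H_j$ in place of $K$.

The multipliers $A_i(s_i-B_i)$ and $A_i(A_i+B_i-s_i)$ in (1) lie in $[-1,1]$. Given $x_i$, their means are $\omega\pi(x_i)$ and $\omega(1-\pi(x_i))$. Apply Lemma 3 to $\pi$ and to $1-\pi$. The mean of each count is within $CW\rho(j)$ of its target in (13), and this is at most $\gamma W/16$ when $C_0$ is large.

The variance of each count is at most $t\|H_j\|_2^2\le C\gamma W^2\rho(j)$. By Chebyshev's inequality, a deviation of $\gamma W/16$ from the mean has probability at most $C\rho(j)/\gamma$. ∎

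*Proof that (c) implies (b).* Write $p=\pi(x)$, and let $\bar\pi$ be the posterior mean. Taking positive parts preserves (13). For large $t$ we also have $\gamma W\ge2$. So on the event (13),
$$|\bar\pi-p|=\frac{|1-2p+(1-p)N_1^+-pN_0^+|}{2+N_1^++N_0^+}\le\frac{1+\gamma W/8}{3W/4}<\gamma .$$

Hence $P_\pi(|\bar\pi-p|\ge\gamma)\le Cr(t)/\gamma$ for all $\gamma\in(0,1]$. For $\gamma<C_0r(t)$, this holds trivially once $C\ge C_0$. Integrating,
$$\mathbb E_{\mathcal S}(\bar\pi-p)^2=\int_0^12\gamma\,P_\pi(|\bar\pi-p|\ge\gamma)\,d\gamma\le Cr(t).$$

The posterior variance is at most $1/(2+N_1^++N_0^+)$. By Lemma 4 with $\gamma=1$, its expectation is at most $C/t+Cr(t)=O(r(t))$. All bounds are uniform in $x$ and $\pi$. This completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Since $\Lambda(e^T)=T\Lambda(T)$ for $T\geq1$, the integral $\int_T^{e^T}dt/(t\Lambda(t))$ has derivative zero in $T$. It equals 1 at $T=1$, so it equals 1 for all $T\geq 1$.

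Next we check that $1/\Lambda$ is regular. Let $\ell_1,\dots,\ell_n$ be the iterated logarithms of $t$ that exceed 1. All but the last exceed $e$, so almost everywhere
$$\frac{d\log\Lambda}{d\log t}=\sum_{k\le n}\frac1{\ell_1\cdots\ell_k}\le\sum_{k\ge1}e^{1-k}<2 .$$
Thus $\Lambda(2u)\le4\Lambda(u)$. For $t\ge e$, this gives $\Lambda(t^2)=2\log t\cdot\Lambda(2\log t)\le8\Lambda(t)$. For $t<e$, we have $\Lambda(t^2)\le2$. So $1/\Lambda$ is regular, and Theorem 2 gives the upper bound.

Finally, $\exp(T^3)\le\exp(e^T)$ for large $T$, so $\sum_{T\le t\le\exp(T^3)}1/(t\Lambda(t))\le2+o(1)$. Theorem 1 then gives the lower bound with $c'=c/2$. ∎

## B Fixed update rules for classification

The worst-case excess Bayes risk of a classifier at $x$ is
$$\mathcal E_t(x)=\sup_{\pi\in\mathcal F_L}|2\pi(x)-1|\,P_\pi(\tilde s_t\ne s^*).$$
The usual plug-in bound, which Rolland et al. apply to SBP, controls it by the square root of the squared error. For our kernels the square root can be removed.

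**Theorem 4.** *In both settings, Theorems 1 and 2 and Corollary 1 hold for additive classifiers, with $\mathcal E_t$ in place of $R_t$. The upper bounds are attained by $\tilde s_t=\mathbb 1\{N_1\ge N_0\}$, with the same kernels.*

*Proof.* Since $e_t\le\mathcal E_t(x)$, the lower bounds follow from Proposition 1 as before.

For the upper bound, let $t\ge t_0$ and $\gamma=|\pi(x)-1/2|$. If $\gamma<C_0r(t)$, the excess risk is at most $2C_0r(t)$. Otherwise, on the event (13), $N_1-N_0$ is within $\gamma W/4$ of $W(2\pi(x)-1)=\pm2\gamma W$, so it has the correct sign. By Lemma 4, the excess risk is at most $2\gamma\cdot Cr(t)/\gamma=2Cr(t)$. ∎
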